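\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\cK}{\mathcal K}
\newcommand{\cB}{\mathcal B}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde O}

\title{Optimal convergence rates of stochastic gradient methods\\ under gradient domination in fixed dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under $\beta$-gradient domination, stochastic gradient descent (SGD) converges almost surely at a rate arbitrarily close to $n^{-1/(4\beta-1)}$. The known matching lower bounds let the dimension grow with $n$, so they do not decide whether this rate is optimal on a given space $\R^d$. We show that the answer depends on $d$. For $d\le3$ the optimal rate is $n^{-1/(2\beta)}$ up to logarithms, assuming only bounded variance. For $\beta>\frac12$, the rate of SGD can be improved polynomially in every dimension $d\le7$. For $d\ge21$ no method improves it: if $\frac12<\beta<1$, every randomized method fails to beat it, almost surely, on one fixed objective. The same techniques show that finding an $\eps$-stationary point of a smooth function takes $\tO(\eps^{-2})$ stochastic gradients in dimension $3$ and $\Omega(\eps^{-4})$ in dimension $21$.
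\end{abstract}

\section{Introduction}

Gradient domination, the inequality $\|\nabla f\|\ge c(f-f^*)^\beta$ with $\beta\in[\frac12,1]$, is a standard substitute for strong convexity. Weissmann, Klein, Azizian and D\"oring \cite{WKAD} proved that it yields $f(X_n)-f^*\in o(n^{-\frac1{4\beta-1}+\epsilon})$ almost surely for SGD. They obtained the same exponent for the stochastic heavy ball method. This leaves the question whether any method can be faster.

An almost sure rate describes one function on one space $\R^d$ as $n\to\infty$. The usual lower bounds of non-convex optimization do not apply to this situation, since they hide each step of progress in a new coordinate. In this article we keep $d$ fixed. All our rates have the form
\begin{equation}\label{eq:rate}
n^{-a(\kappa)},\qquad a(\kappa)=\frac1{1+\kappa(2\beta-1)},\qquad \kappa\in[1,2].
\end{equation}
The value $\kappa=2$ gives the rate of SGD, and $\kappa=1$ gives $n^{-1/(2\beta)}$. We prove the following.

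\begin{enumerate}
\item[(i)] For $d\le3$ the optimal value is $\kappa=1$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}). For $\beta=1$, the rate improves from $n^{-1/3}$ to $n^{-1/2}$. For $\beta=\frac12$, the noise term has the same order as under strong convexity, up to logarithms.
\item[(ii)] For $4\le d\le7$ one can attain $\kappa=\frac{d(d-1)}{4d-6}<2$ (Theorem~\ref{thm:upper}).
\item[(iii)] For $d\ge21$ no method beats $\kappa=2$. This holds in the minimax sense, with no logarithmic loss. For $\frac12<\beta<1$ it also holds almost surely on a single function (Theorem~\ref{thm:lower}). Thus no form of momentum, averaging or adaptivity improves the exponent of \cite{WKAD} in these dimensions.
\item[(iv)] The same contrast between dimensions $3$ and $21$ occurs for stationary points of general smooth functions (Corollary~\ref{cor:stat}).
\end{enumerate}

Table~\ref{tab} collects the exponents. We do not determine the optimal exponent for $4\le d\le20$. Our results place the first dimension in which the exponent of SGD is optimal between $8$ and $21$.

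\begin{table}[htb]
\centering
\caption{The rate \eqref{eq:rate} is attained with $\kappa=\kappa_d^+$, up to an arbitrarily small loss in the exponent. It cannot be beaten with $\kappa=\kappa_d^-$. All lower bounds are proved in Theorem~\ref{thm:lower}.}\label{tab}
\medskip
\begin{tabular}{cccl}
\toprule
$d$ & $\kappa_d^+$ & $\kappa_d^-$ & Upper bound\\
\midrule
$1,2,3$ & $1$ & $1$ & Theorem~\ref{thm:upper}\\
$4,5,6,7$ & $6/5,\ 10/7,\ 5/3,\ 21/11$ & $1$ & Theorem~\ref{thm:upper}\\
$8,\dots,12$ & $2$ & $1$ & SGD \cite{WKAD}\\
$13,\dots,20$ & $2$ & $\lfloor (d-1)/2\rfloor/5$ & SGD \cite{WKAD}\\
$\ge21$ & $2$ & $2$ & SGD \cite{WKAD}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Literature Review and Classification of the Contribution}

The rate $n^{-1/(4\beta-1)}$ for SGD in expectation is due to Fontaine et al.\ \cite{FDD} and Fatkhullin et al.\ \cite{FEHK}. Almost sure and local versions are given in \cite{WKAD}. The local versions hold on the event that the iterates stay in the dominated region.

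Masiha, Kiyavash and Thiran \cite{MKT} proved the matching lower bound $\Omega(\eps^{-(4\beta-1)})$ for the union of the function classes over all dimensions. They build on the chains of Yue, Fang and Lin \cite{YFL} and Arjevani et al.\ \cite{ACD}, and their chain has about $\eps^{-(2\beta-1)}$ coordinates. In fixed dimension, the best lower bound we know of is the one-dimensional bound $\Omega(\eps^{-2\beta})$ of Masiha et al.\ \cite{MSHKT}, which corresponds to $\kappa=1$. Variance reduction attains this bound if the oracle is mean-square smooth and a sample can be reused at several points \cite{FEHK,MSHKT}. Our upper bounds need neither property.

Low-dimensional problems have mostly been studied with exact oracles, notably by Vavasis \cite{Vav}, Bubeck and Mikulincer \cite{BM}, and Hollender and Zampetakis \cite{HZ}. For $d\le3$ we use the parallel cuts of \cite{HZ}. The additional observation is that noisy gradients determine $f$ on a whole square at nearly the cost of a single difference of values. For $4\le d\le7$ we use the idea of Aldous \cite{Ald} to sample at random before searching locally. The sample is a percolation on a tree, analyzed by second moments as in Lyons \cite{Lyo}.

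In the lower bound, the use of an oracle that is informative only rarely comes from \cite{ACD}, and a channel cut into a slope already appears in \cite{Vav}. The new ingredient is a recursive construction that reuses the same $21$ coordinates at every scale.

\section{Mathematical Background - Optimization under Gradient Domination}

We write $\cB(x,r)$ for the closed Euclidean ball and take the origin as the initial point.

\begin{assumption}\label{ass:f}
The function $f:\R^d\to\R$ has an $L$-Lipschitz gradient, and $f(0)-f^*\le\Delta$, where $f^*=\inf f$. For some $c>0$ and $\beta\in[\frac12,1]$,
\[
\|\nabla f(x)\|\ge c\,(f(x)-f^*)^\beta\qquad\text{whenever } f(x)\le f(0).
\]
\end{assumption}

This is the local gradient domination in $f^*$ of \cite{WKAD}, with an initial point inside the dominated region. Some localization is necessary: for $\beta>\frac12$, only constant functions are both globally smooth and globally dominated \cite[Thm.~2.1]{MKT}. We define the condition number at accuracy $\eps$ by
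\[
\cK(\eps)=\max\{1,\ Lc^{-2}\eps^{1-2\beta}\}.
\]

\subsection{Assumptions on the Stochastic First Order Oracle}

\begin{assumption}\label{ass:V}
A query at $x$ returns $V(x,\zeta)$, with a fresh independent copy of $\zeta$. It holds that $\E[V(x,\zeta)]=\nabla f(x)$ and $\E\|V(x,\zeta)-\nabla f(x)\|^2\le\sigma^2$.
\end{assumption}

This is condition (ABC) in \cite{WKAD} with $A=0$, $B=1$ and $C=\sigma^2$.

\subsection{Stochastic Gradient Methods}

A \emph{method} chooses each query as a measurable function of the previous answers and of an independent random seed. After $n$ queries it reports a point $X_n$, chosen in the same way. It may know $d,L,\Delta,c,\beta$ and $\sigma$. We count only oracle calls.

\section{Preliminary Discussion on Estimating Function Values}\label{sec:values}

Our methods compare function values by integrating noisy gradients. In this section $L=1$, and gradient domination is not used.

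\begin{lemma}\label{lem:segment}
For $\tau>0$ and $p\in(0,\frac12)$, one can estimate $f(y)-f(x)$ within $\tau$, with probability at least $1-p$, using $O\big((1+\|y-x\|^2/\tau)(1+\sigma^2/\tau)\log\frac1p\big)$ queries.
\end{lemma}

\begin{proof}
Average $\langle V,y-x\rangle$ over $k$ equally spaced points of the segment. The bias is at most $\|y-x\|^2/k$, and the variance is at most $\|y-x\|^2\sigma^2/k$. If $k\ge\|y-x\|^2(2/\tau+16\sigma^2/\tau^2)$, the error is at most $\tau$ with probability at least $\frac34$. Take the median of $O(\log\frac1p)$ repetitions.
\end{proof}

Nearby points can share most of this cost. For $\tau\ge1$, let $h$ be the largest power of two not exceeding $\sqrt\tau/(3d)$. The \emph{cells at tolerance $\tau$} are the closed cubes of the lattice $h\mathbb Z^d$. A smaller tolerance gives a refinement of this lattice.

Let $X$ be a cube of $M^d$ cells, where $M$ is a power of two. We measure the side $s(Q)$ of a dyadic subcube $Q\subset X$ in cells. The \emph{weight} of a set $A$ of cells is
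\[
W(A)=\sum_{Q\text{ contains a cell of }A}s(Q)^2 .
\]

\begin{lemma}\label{lem:cells}
Let $x\in X$, $\alpha\in[0,1]$ and $\varphi(y)=f(y)-f(x)+\alpha\|y-x\|$. An adaptively growing set $A$ of cells of $X$ can be \emph{evaluated} with $O((1+\sigma^2/\tau)W(A)\log^3(M/p))$ queries, in the following sense. With probability at least $1-p$, we obtain for every $\omega\in A$ a corner $y_\omega$ and a number $\psi(\omega)$ such that
\[
|\psi(\omega)-\min\nolimits_\omega\varphi|\le\tau,\qquad |\psi(\omega)-\varphi(y_\omega)|\le\tau .
\]
\end{lemma}

\begin{proof}
Join $x$ to the center of $X$, the center of each dyadic cube to the centers of its children, and the center of each cell to its corners. When an edge is first needed, apply Lemma~\ref{lem:segment} to it with accuracy $\tau/(3\log_2M+6)$. A union bound over the $O(M^d)$ edges gives the stated cost. All required corner values of $\varphi$ then have error at most $\tau/3$.

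Let $\psi(\omega)$ be the smallest estimate at a corner of $\omega$, attained at $y_\omega$. Any $y\in\omega$ is a convex combination $\sum\lambda_iy_i$ of the corners, and smoothness gives $\sum\lambda_if(y_i)\le f(y)+dh^2/2$. So some corner satisfies $\varphi(y_i)\le\varphi(y)+dh^2/2+\sqrt d\,h\le\varphi(y)+\tau/2$. Both inequalities follow.
\end{proof}

Let $y\in X$ be a point for which we have an estimate $\hat\varphi(y)$ within $\tau$. To \emph{improve $y$ over $A$} means to choose $\omega\in A$ with minimal $\psi(\omega)$, and to replace $y$ by $y_\omega$ if $\psi(\omega)<\hat\varphi(y)-2\tau$. The resulting point $y'$ satisfies
\begin{equation}\label{eq:improve}
\varphi(y')\le\varphi(y),\qquad \varphi(y')\le\min\nolimits_\omega\varphi+4\tau\quad\text{for all }\omega\in A.
\end{equation}

\section{Faster Convergence in Low Dimension}\label{sec:upper}

\begin{theorem}\label{thm:upper}
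Let $d\le7$ and suppose that Assumptions~\ref{ass:f} and~\ref{ass:V} hold. Put $\kappa=1$ for $d\le3$ and $\kappa=\frac{d(d-1)}{4d-6}$ otherwise.
\begin{enumerate}
\item[(i)] For $\eps\in(0,\Delta)$ and $p\in(0,\frac12)$, there is a method that finds $x$ with $f(x)-f^*\le\eps$, with probability at least $1-p$, using
\[
\tO\Big(\Big(1+\frac{\sigma^2}{L\eps}\Big)\cK(\eps)^{\kappa}\Big)
\]
queries. Here $\tO$ hides a power of $\log(\cK(\eps)\Delta/(\eps p))$.
\item[(ii)] There are a method and an absolute constant $C$ such that, almost surely,
\[
f(X_n)-f^*\in O\big((\log n)^C\,n^{-a(\kappa)}\big).
\]
\end{enumerate}
\end{theorem}

The proof rests on two propositions. In both, $L=1$, Assumption~\ref{ass:V} holds, and $\tO$ hides a power of $\log(\Delta/p)$.

\begin{proposition}\label{prop:trap}
Let $d=3$, $\Delta\ge2$ and $f(0)-f^*\le\Delta$. With $\tO(\Delta+\sigma^2)$ queries one finds a box $Q$ and a point $x\in Q$ such that the following holds with probability at least $1-p$. The box has sides $O(\log\Delta)$ and is a union of cells at tolerance $1$. It contains a point $z$ with $\|\nabla f(z)\|\le1$ and $f(z)\le f(x)\le f(0)$.
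\end{proposition}

\begin{proof}
We maintain a box $Q$, a point $x\in Q$ and a slope $\alpha\in[\frac12,1]$ such that
\begin{equation}\label{eq:trap}
\varphi(z):=f(z)-f(x)+\alpha\|z-x\|>0\qquad\text{for all }z\in\partial Q .
\end{equation}
Initially $x=0$, $\alpha=\frac12$, and $Q$ is a centered cube whose side is a power of two in $[6\Delta,12\Delta]$. Put $J=3\lceil\log_{4/3}(12\Delta)\rceil$. We repeat the following step while the longest side $\rho$ of $Q$ is at least $80J$.

Let $\tau=\rho/(80J)$. Slice $Q$ with the two lattice planes closest to one third and two thirds of its longest side. Evaluate the cells of $Q$ touching these slices, and improve $x$ over them to obtain $x'$. The slices are at least $\rho/4$ apart, so one of them, say $S$, has distance at least $\rho/8$ from $x'$. By the triangle inequality,
\[
f(z)-f(x')+\alpha\|z-x'\|\ge\varphi(z)-\varphi(x').
\]
By \eqref{eq:improve}, the right side is positive on $\partial Q$ and at least $-4\tau$ on $S$. Cut $Q$ along $S$ and keep the part containing $x'$. Then \eqref{eq:trap} holds for this part, the point $x'$ and the slope $\alpha+40\tau/\rho=\alpha+1/(2J)$. Also $f(x')\le f(x)$, since $\varphi(x')\le0$.

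Each step multiplies the side that is cut by at most $\frac34$. So there are at most $J$ steps, and $\alpha\le1$ throughout. The tolerances do not increase, so $Q$ is always a union of cells. At the end, \eqref{eq:trap} and $\varphi(x)=0$ show that $\varphi$ attains its minimum over $Q$ at an interior point $z$. There $\|\nabla f(z)\|\le\alpha\le1$ and $f(z)\le f(x)$.

In each step, $Q$ fits in a cube of side $M=O(\rho/\sqrt\tau)$ cells. The evaluated cells lie in $O((M/s)^2)$ dyadic cubes of side $s$, so their weight is $O(M^2\log M)=\tO(\rho)$. By Lemma~\ref{lem:cells}, the step costs $\tO((1+\sigma^2/\tau)\rho)=\tO(\Delta+\sigma^2)$.
\end{proof}

\begin{proposition}\label{prop:flood}
Let $4\le d\le7$, and let $f(0)-f^*\le\Delta$ with $\Delta$ larger than an absolute constant. Suppose that $\|\nabla f\|\ge1$ on $\{f^*+\Delta/4<f\le f(0)\}$. With $\tO((1+\sigma^2/\Delta)\Delta^{\kappa})$ queries one finds, with probability at least $1-p$, a point $x$ with $f(x)\le\min\{f(0),f^*+\Delta/2\}$.
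\end{proposition}

The proof is given in Appendix~\ref{app:upper}. It uses a dichotomy. A large sublevel set is hit by a random two-dimensional set of cells, which is cheap to evaluate. A small sublevel set can be explored directly.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By adding dummy variables we may assume $d\ge3$. Suppose we have a point $x$ with $f(x)\le f(0)$ and $f(x)-f^*\le\Delta'$. For a large constant $C$, put
\[
g=\min\{c(\Delta'/4)^\beta,\sqrt{L\Delta'/C}\},\qquad \tilde f(u)=Lg^{-2}f(x+gu/L).
\]
The function $\tilde f$ has a $1$-Lipschitz gradient and an oracle with variance at most $\sigma^2/g^2$. Its initial gap is at most $\tilde\Delta=L\Delta'/g^2$, and $C\le\tilde\Delta=O(\cK(\Delta'))$. Moreover, $\|\nabla\tilde f\|>1$ on $\{\tilde f^*+\tilde\Delta/4<\tilde f\le\tilde f(0)\}$.

For $d\ge4$, Proposition~\ref{prop:flood} halves the bound on the gap without increasing the function value. For $d=3$, the point $z$ of Proposition~\ref{prop:trap} has gap at most $\tilde\Delta/4$. Evaluate all cells of $Q$ with $\tau=1$ and $\alpha=0$, and improve over them. The resulting gap is at most $\tilde\Delta/4+4\le\tilde\Delta/2$, and again the value has not increased.

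In both cases the cost is $\tO((1+\sigma^2/(L\Delta'))\cK(\Delta')^\kappa)$. Repeating this $\lceil\log_2(\Delta/\eps)\rceil$ times proves (i).

For (ii), run (i) from the origin with $\eps=2^{-k}\Delta$ and $p=2^{-k}$ for $k=2,3,\dots$, and always report the latest result. The first $k$ runs use $O(k^{C}2^{k/a(\kappa)})$ queries. By the Borel--Cantelli lemma, almost surely only finitely many runs fail.
\end{proof}

\section{Lower Bounds in Fixed Dimension}\label{sec:lower}

All lower bounds use the same oracle. Let $\sigma>0$, let $\zeta$ be uniform on $(0,1)$, and put
\begin{equation}\label{eq:oracle}
V(x,\zeta)=\frac{\mathbf 1\{\zeta\le p(x)\}}{p(x)}\nabla f(x),\qquad p(x)=\min\Big\{1,\frac{\|\nabla f(x)\|^2}{\sigma^2}\Big\},
\end{equation}
with $V=0$ at stationary points. It satisfies Assumption~\ref{ass:V}, and it returns $0$ whenever $\|\nabla f(x)\|^2<\sigma^2\zeta$.

\begin{theorem}\label{thm:lower}
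Let $\kappa=\kappa_d^-$ be as in Table~\ref{tab}. In particular, $\kappa=2$ for $d\ge21$.
\begin{enumerate}
\item[(i)] There is an absolute constant $C$ with the following property. Let $\beta\in[\frac12,1]$, $\eps\le\Delta/C$, $\cK(\eps)\ge C$ and
\[
n\le\frac1C\,\frac{\sigma^2}{L\eps}\,\cK(\eps)^\kappa .
\]
For every method there is an $f$ on $\R^d$ satisfying Assumption~\ref{ass:f} such that $\bbP(f(X_n)-f^*>\eps)\ge\frac12$.
\item[(ii)] Let $\beta\in(\frac12,1)$. There are constants $L,c,\Delta$ such that, for every method, some $f$ on $\R^d$ satisfies Assumption~\ref{ass:f} and
\[
\limsup_{n\to\infty}\ n^{a(\kappa)}\big(f(X_n)-f^*\big)>0\qquad\text{almost surely.}
\]
\end{enumerate}
\end{theorem}

For $d\ge21$, the bound in (i) is $\Omega(L\sigma^2c^{-4}\eps^{-(4\beta-1)})$. This is the noise term in the complexity of SGD \cite{FEHK}. For $d=21$, the function in (ii) has a unique stationary point and satisfies the hypotheses on the objective in \cite[Thm.~5.1]{WKAD}.

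Both parts follow from one family of hard functions.

\begin{proposition}\label{prop:hard}
Let $(d,\kappa)=(1,1)$, or $(d,\kappa)=(2m+1,m/5)$ with $6\le m\le10$. There is a constant $C_0$ such that for every large $\ell$ there is a random function $F:\R^d\to\R$ with the following properties.
\begin{enumerate}
\item[(a)] $\nabla F$ is $C_0$-Lipschitz, $-2\ell\le F^*\le F(0)\le0$, and $F(x)=\frac12\|x\|^2$ for $\|x\|\ge4\ell$.
\item[(b)] $F(x)=F^*+\frac12\|x-x^*\|^2$ on a ball $\cB(x^*,1)\subset\cB(0,2\ell)$.
\item[(c)] On $\cB(0,4\ell)\setminus\cB(x^*,1)$ we have $\|\nabla F\|\ge\frac12$ and $F-F^*\le C_0\ell\|\nabla F\|$.
\item[(d)] Let $\eta\in(0,\frac15)$ and $n\le\eta\sigma^2\ell^{\kappa-1}$. Every method using the oracle \eqref{eq:oracle} satisfies
\[
\bbP(F(X_n)-F^*<\eta\ell)\le C_0(\eta+1/\ell).
\]
This remains true if, on $\cB(x^*,1)$, the oracle uses in place of $\nabla F$ any vector field of norm at most $1$ that is determined by $F$.
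\end{enumerate}
\end{proposition}

We describe the idea here and give the full proof in Appendix~\ref{app:lower}. The function is a slope with a channel of length about $\ell$ cut into it. Following the floor of the channel should cost about $\sigma^2$ queries per unit length. However, a channel of depth $\ell$ has walls with gradients of size $\sqrt\ell$, which are cheap to follow. We therefore widen the channel repeatedly into a flat sheet with a hidden exit. The way to the exit is marked by a much smaller channel in the floor of the sheet, and that channel is built in the same manner.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By adding dummy variables, it suffices to treat the pairs $(d,\kappa)$ in Proposition~\ref{prop:hard}. Properties (b) and (c) give an absolute constant $c_0>0$ such that, for all $\beta\in[\frac12,1]$,
\begin{equation}\label{eq:dom}
\|\nabla F\|\ge c_0\big((F-F^*)/\ell\big)^\beta\qquad\text{on }\cB(0,4\ell)\supset\{F\le F(0)\}.
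\end{equation}

\underline{Claim (i):} Fix $\eta<\frac15$ with $C_0\eta\le\frac14$, and put
\[
g=\frac c{c_0}\Big(\frac{2\eps}\eta\Big)^\beta,\qquad \ell=\frac{2\eps L}{\eta C_0g^2},\qquad f(x)=\frac{C_0g^2}L\,F\Big(\frac{Lx}{C_0g}\Big).
\]
Then $\ell\asymp\cK(\eps)$ and $f(0)-f^*\le4\eps/\eta\le\Delta$. By \eqref{eq:dom}, $f$ satisfies Assumption~\ref{ass:f}. Its oracle is a rescaling of the oracle for $F$ with noise level $\sigma/g$. By (d), the gap is at least $2\eps$ with probability at least $\frac12$ as long as
\[
n\le\eta(\sigma/g)^2\ell^{\kappa-1}\asymp\frac{\sigma^2}{L\eps}\cK(\eps)^\kappa .
\]
The same is then true for some realization of $F$.

\underline{Claim (ii):} We insert each hard function at the minimum of the previous one. Put $g_k=\eps_k^\beta$ and $\ell_k=\eps_k^{1-2\beta}$, so that $\ell_kg_k^2=\eps_k$ and $\ell_kg_k=\eps_k^{1-\beta}$. Since $\frac12<\beta<1$, we can choose $\eps_k\downarrow0$ so that $\ell_1$ is large and
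\[
\eps_{k+1}\le\eps_k/2,\qquad 8(C_0+1)\ell_{k+1}g_{k+1}\le g_k .
\]
Let $F_k$ be independent functions from Proposition~\ref{prop:hard} with parameters $\ell_k$. Start from $f_0=\frac12\|x\|^2$ and $x_0=0$. On the ball $\cB_k=\cB(x_{k-1},4\ell_kg_k)$ define
\[
f_k(x)=f_{k-1}^*+g_k^2F_k\big((x-x_{k-1})/g_k\big).
\]
Elsewhere put $f_k=f_{k-1}$, and let $x_k$ be the minimizer of $f_k$.

By (a) and (b), the two definitions fit together, the balls $\cB_k$ are nested, and each $\nabla f_k$ is $C_0$-Lipschitz. The radii tend to zero. Hence $f_k$ and $\nabla f_k$ converge uniformly, and the limit $f$ has a $C_0$-Lipschitz gradient. Moreover, $0\le f_k^*-f^*\le4\eps_{k+1}$.

On $\cB_k\setminus\cB_{k+1}$ we have $f=f_k$. There, \eqref{eq:dom} gives $\|\nabla f\|\ge c_0(f-f_k^*)^\beta$, while (b) and (c) give
\[
\|\nabla f\|\ge\min\{g_k/2,\ 4\ell_{k+1}g_{k+1}\}\ge\eps_{k+1}^\beta .
\]
Together these prove gradient domination on $\cB_1$ with an absolute constant. The only stationary point of $f$ is its minimizer, so the maximum over $\cB_1$ is attained on the boundary. Hence $\{f\le f(0)\}\subset\cB_1$, and Assumption~\ref{ass:f} holds with deterministic constants.

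Fix $k$ and condition on all $F_j$ with $j\ne k$. The function $f$ differs from $f_k$ only inside $\cB(x_k,g_k)$, and $\|\nabla f\|\le g_k$ on this ball. So (d) applies with
\[
n_k=\lfloor\eta(\sigma/g_k)^2\ell_k^{\kappa-1}\rfloor=\lfloor\eta\sigma^2\eps_k^{-1/a(\kappa)}\rfloor .
\]
For large $k$, a point with $f_k-f_k^*\ge\eta\eps_k$ lies outside $\cB(x_k,g_k)$. Therefore
\[
\bbP\big(f(X_{n_k})-f^*\ge\eta\eps_k\big)\ge1-C_0(\eta+1/\ell_k).
\]
By the reverse Fatou lemma, these events occur infinitely often with probability at least $1-C_0\eta$. In that case the limit superior in (ii) is positive. The construction of $f$ does not involve $\eta$, so we may let $\eta\to0$. By Fubini's theorem, almost every realization of $f$ has the required property.
\end{proof}

The constants in this construction are very large. The proof also relies on the generality of the assumptions: the objective need only have a Lipschitz gradient, and the noise need only have bounded variance. We make no claim for analytic objectives or Gaussian noise.

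\section{Application to Finding Stationary Points}

In this section we drop gradient domination.

\begin{corollary}\label{cor:stat}
Consider functions on $\R^d$ with $L$-Lipschitz gradient and $f(0)-f^*\le\Delta$, under Assumption~\ref{ass:V}. Let $L\Delta/\eps^2$ be larger than an absolute constant. The number of queries needed to find $x$ with $\|\nabla f(x)\|\le\eps$, with probability at least $\frac23$, is
\[
\tO\Big(\frac{L\Delta+\sigma^2}{\eps^2}\Big)\quad\text{for }d\le3,\qquad\qquad \Omega\Big(\frac{L\Delta\sigma^2}{\eps^4}\Big)\quad\text{for }d\ge21 .
\]
\end{corollary}

\begin{proof}
For the upper bound, rescale as in the proof of Theorem~\ref{thm:upper} with $g=\eps/2$, and apply Proposition~\ref{prop:trap}. Estimate the rescaled gradient within $\frac14$ on a $\frac14$-net of $Q$, using medians of means. At the point with the smallest estimate, the rescaled gradient has norm at most $2$.

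For the lower bound, scale $F$ as in the proof of Theorem~\ref{thm:lower}(i), now with $g=4\eps$ and $\ell=L\Delta/(2C_0g^2)$. By (a) and (c), every $\eps$-stationary point corresponds to a point of $\cB(x^*,1)$. By (d), finding one takes $\Omega(\sigma^2\ell/g^2)$ queries.
\end{proof}

In words: up to dimension three, the noise term $\sigma^2\eps^{-2}$ is the same as for convex functions \cite{FSS}, up to logarithms. In dimension $21$ the problem is already as hard as in the high-dimensional lower bound of \cite{ACD}.

\appendix

\section{Proof of Proposition~\ref{prop:flood}}\label{app:upper}

Put $q=d/(2d-3)\le\frac45$. Then
\begin{equation}\label{eq:q}
2\kappa=q(d-1)=d-q(d-2),\qquad dq^3\le2\kappa,\qquad\kappa\ge\tfrac65 .
\end{equation}

\subsection{Sampling and exploring}

Let $Y$ be a dyadic cube of side $M\ge2$ cells, and let $t$ be the smallest power of two with $t\ge M^q$. In this subsection, weights refer to dyadic subcubes of $Y$. By \eqref{eq:q}, the cubes of side at least $t$ contribute $O(M^dt^{2-d})=O(M^{2\kappa})$ to any weight.

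Call a set $D$ of cells \emph{spread} if every dyadic cube $Q$ contains at most $s(Q)^{d-2}$ of its cells. Call $Q$ \emph{full} if equality holds. In particular, each cell of $D$ is full.

\begin{lemma}\label{lem:sample}
There is a random set of cells, of weight $\tO(M^{2\kappa})$, that meets any given spread set of $t^{d-2}$ cells with probability at least $1-p$.
\end{lemma}

\begin{proof}
Keep all dyadic cubes of side $t$. Keep each child of a kept cube independently with probability $2^{2-d}$, and continue down to the cells. A kept cube has four kept children on average. So every scale contributes the same amount to the expected sum of squared sides, and the expected weight is $\tO(M^{2\kappa})$.

Let $Z$ count the kept cells of the given spread set. Each cell is kept with probability $t^{2-d}$, so $\E Z=1$. Two cells whose smallest common cube has side $s\le t$ are both kept with probability $t^{2-d}s^{2-d}$. All other pairs are independent. Since the set is spread, $\E Z^2\le\log_2t+2$. Hence $\bbP(Z>0)\ge1/(\log_2t+2)$.

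Discard the sample if its weight exceeds $2(\log_2t+2)$ times the mean. By Markov's inequality, the success probability is still at least $1/(2\log_2t+4)$. Take the union of $O(\log t\log\frac1p)$ independent samples.
\end{proof}

Suppose that evaluating a cell tells us whether it is \emph{low}, and let $\Omega$ be a union of cells. To \emph{explore} from a low cell of $\Omega\cap Y$, let $D$ consist of this cell and repeat the following two steps.
\begin{itemize}
\item Evaluate all cells of $\Omega\cap Y$ that touch the boundary of a full cube.
\item If one of these cells is low and is not contained in a full cube, add one such cell to $D$. Otherwise stop.
\end{itemize}
The set $D$ remains spread throughout.

\begin{lemma}\label{lem:explore}
If the exploration stops with $|D|<t^{d-2}$, then all full cubes have side less than $M^q$, and the evaluated cells have weight $\tO(M^{2\kappa})$.
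\end{lemma}

\begin{proof}
There are at most $|D|s^{2-d}$ full cubes of side $s$. So each has side at most $t/2<M^q$, and the sum of all their sides is $O(|D|)$.

Let $\Sigma$ be the union of their boundaries. Suppose that a full cube $Q$ does not contain the initial cell. The first cell added inside $Q$ touched a cube $Q'$ that was already full, and the interiors of $Q$ and $Q'$ are disjoint. Hence $\partial Q$ meets $\partial Q'$. It follows that every component of $\Sigma$ includes the boundary of a full cube containing the initial cell. Thus $\Sigma$ has $O(\log t)$ components.

Fix a dyadic $s\le t$ and a maximal $10\sqrt d\,s$-separated subset of $\Sigma$. Up to a constant, its size bounds the number of cubes of side $s$ that contain an evaluated cell. Its points are of three kinds.
\begin{itemize}
\item There are $O(\log t)$ points in components of diameter at most $2s$.
\item For each full cube of side $s'>s$, there are $O((s'/s)^{d-1})$ points within distance $s$ of its boundary. In total these are $O(|D|ts^{1-d})$ points.
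\item From each remaining point, $\Sigma$ contains a path that reaches distance $s$ and is covered by full cubes of side at most $s$. The sides of these cubes sum to at least $s/\sqrt d$, and different points use different cubes. So there are $O(|D|/s)$ such points.
\end{itemize}
Scale $s$ therefore contributes $O(t^2\log t+|D|t)=O(t^{d-1})=O(M^{2\kappa})$ to the weight.
\end{proof}

\subsection{A recursive descent procedure}

Put $J=\lceil\log\Delta\rceil$, $\lambda=12^5$, and
\[
\tau_j=\lambda^j,\qquad\delta_j=10\lambda^{j+1},\qquad\alpha_j=\frac34-\frac{j+1}{4J}.
\]

\begin{lemma}\label{lem:descend}
Let $0\le j<J$ with $\delta_j\le\Delta$. Let $\Omega$ be a known union of cells at tolerance $\tau_j$, and let $x\in\Omega$. Suppose that
\begin{enumerate}
\item[(H1)] $f(z)+\alpha_j\|z-x\|>f(x)$ for all $z\in\partial\Omega$,
\item[(H2)] $\|\nabla f\|\ge1$ on $\{f(x)-40J\delta_j\le f\le f(x)\}$.
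\end{enumerate}
With $\tO((1+\sigma^2/\delta_j)\delta_j^\kappa)$ queries one finds, with probability at least $1-p$, a point $y\in\Omega$ such that
\begin{equation}\label{eq:goal}
f(y)+\alpha_j\|y-x\|\le f(x)-\delta_j .
\end{equation}
\end{lemma}

\begin{proof}
We use induction on $j$. The procedure makes at most six recursive calls, so the recursion has $O(\Delta)$ calls in total. At the price of logarithmic factors, we may therefore assume that all estimates and all random samples succeed.

Write $\tau=\tau_j$, $\delta=\delta_j$ and $\varphi(y)=f(y)-f(x)+\alpha_{j-1}\|y-x\|$. The goal \eqref{eq:goal} reads
\[
\varphi(y)-\frac{\|y-x\|}{4J}\le-\delta .
\]
Let $X\supset\cB(x,20J\delta)$ be a cube whose side in cells is a power of two of size $\tO(\sqrt\delta)$. We maintain a point $y$, initially $x$, a dyadic cube $Y$, initially $X$, and a shrinking region $\Omega$, such that
\begin{equation}\label{eq:inv}
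y\in\Omega,\qquad\varphi(y)\le0,\qquad\varphi>\varphi(y)\ \text{ on }\partial\Omega .
\end{equation}
Initially this follows from (H1).

\underline{Stopping rule.} If $y$ leaves $X$, it satisfies \eqref{eq:goal} and we return it. Otherwise we estimate $\varphi(y)$ within $\tau$. We return $y$, or a corner $y_\omega$, as soon as its estimate certifies \eqref{eq:goal}. Until then, every such point $y'$ with $\varphi(y')\le4\tau$ satisfies
\begin{equation}\label{eq:nostop}
\|y'-x\|<8J\delta,\qquad\varphi(y')>-2\delta .
\end{equation}
In particular, $f(x)-8J\delta\le f(y)\le f(x)$.

\underline{Recursive calls.} These bounds show that (H2) holds for $y$ at level $j-1$. By \eqref{eq:inv} and the triangle inequality, so does (H1). A recursive call from $y$ in $\Omega$ therefore lowers $\varphi(y)$ by at least $\delta_{j-1}=10\tau$ and preserves \eqref{eq:inv}.

If $j\ge1$, we perform the following round three times, skipping it if $Y$ is a single cell. Only cells of $\Omega\cap Y$ are evaluated.

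\underline{Step 1.} Let $v$ be the least level at which the cells of $\Omega\cap Y$ with $\min_\omega\varphi\le v$ include a spread set of $t^{d-2}$ cells. Put $v=\infty$ if there is no such level. Improve $y$ over the sample from Lemma~\ref{lem:sample}, and make a recursive call. By \eqref{eq:improve}, we now have $\varphi(y)\le v-6\tau$.

\underline{Step 2.} Call a cell low if $\psi(\omega)\le\hat\varphi(y)+2\tau$. Every cell that meets $\{\varphi\le\varphi(y)\}$ is low. Every low cell satisfies $\min_\omega\varphi\le\varphi(y)+4\tau<v$. Explore from a cell containing $y$. By the definition of $v$, the exploration stops with $|D|<t^{d-2}$.

Replace $\Omega$ by the union of its cells that lie in full cubes. To check \eqref{eq:inv}, suppose that $z$ lies on the new boundary and $\varphi(z)\le\varphi(y)$. Then $z$ is interior to the old $\Omega$ and lies on the boundary of a full cube. It is also interior to $Y$. In the first round this follows from \eqref{eq:nostop}, applied to the corner of a low cell containing $z$. In later rounds it follows from $\Omega\subset Y$. So all cells containing $z$ were evaluated and are low, and hence they lie in full cubes. This makes $z$ an interior point of the new $\Omega$, a contradiction.

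\underline{Step 3.} Improve $y$ over the cells of $\Omega$ evaluated in Step 2, and make a recursive call. Now $\varphi(y)$ is strictly smaller than every value of $\varphi$ on these cells. They cover the boundaries of all full cubes within $\Omega$. Replace $Y$ by a full cube containing $y$, and $\Omega$ by the union of its cells in this cube. This preserves \eqref{eq:inv}.

\underline{Final step.} Evaluate all cells of $\Omega\cap Y$. We claim that the stopping rule has now applied. Otherwise, let $z$ minimize $\varphi$ on these cells. Applying \eqref{eq:nostop} to the corner of its cell gives $\|z-x\|<9J\delta$ and $-3\delta<\varphi(z)\le0$. Together with \eqref{eq:inv}, this shows that $z$ is an interior minimizer, so $\|\nabla f(z)\|\le\frac34$. It also gives $f(x)-10J\delta\le f(z)\le f(x)$. This contradicts (H2).

\underline{Cost.} Let $M=\tO(\sqrt\delta)$ be the side of $X$. The ancestors of $Y$ add $O(M^2)$ to any weight. So by Lemmas~\ref{lem:sample} and~\ref{lem:explore}, each round evaluates weight $\tO(M^{2\kappa})$. After three rounds, $Y$ has side at most $M^{q^3}$, so the final step has weight $O(M^{dq^3})=O(M^{2\kappa})$. For $j=0$ the final step has weight $\tO(1)$. The cost $T_j$ therefore satisfies
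\[
T_j\le6T_{j-1}+\tO\big((1+\sigma^2/\delta_j)\delta_j^\kappa\big).
\]
Since $6\lambda^{1-\kappa}\le\frac12$, the contributions of the levels form a geometric sum.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:flood}]
Choose the largest $j$ with $40J\delta_j\le\Delta/4$. Starting at the origin, apply Lemma~\ref{lem:descend} with $\Omega=\R^d$ a total of $\lceil\Delta/\delta_j\rceil=O(J)$ times. Abort any call that exceeds the query bound of the lemma.

Accept a result $y$ only if $\|y-x\|\le2\Delta$ and an estimate of $f(x)-f(y)$, accurate within $\delta_j/4$, is at least $\delta_j/2$. This test costs $\tO(\Delta+\sigma^2)$ queries, and every accepted point lowers $f$. As long as $f(x)>f^*+\Delta/2$, hypothesis (H2) holds, the result is accepted, and $f$ decreases by at least $\delta_j$.
\end{proof}

\section{Proof of Proposition~\ref{prop:hard}}\label{app:lower}

Fix a smooth nondecreasing function $\chi$ with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$. Put $\operatorname{hub}(s)=(s^2+1)/2$ for $0\le s\le1$, and $\operatorname{hub}(s)=s$ for $s\ge1$.

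In both cases of the proposition we construct a function $G$ and set
\begin{equation}\label{eq:outer}
F=(1-\vartheta)G+\tfrac12\vartheta\|x\|^2,\qquad\vartheta=\chi\big(\|x\|/(2\ell)-1\big).
\end{equation}
For $\|x\|\ge2\ell$, the function $G$ will be deterministic and $1$-homogeneous, with $\|x\|/2\le G\le\|x\|$. On the annulus $2\ell\le\|x\|\le4\ell$, the second derivatives of $F$ are then bounded, and its radial derivative is at least $F/\|x\|\ge\frac12$. So it remains to verify (a)--(c) on $\cB(0,2\ell)$.

\subsection{Dimension one}

Let $x^*$ be uniform on $[-\ell/2,\ell/2]$, and put
\[
G=(1-\theta)\big(\operatorname{hub}(|x-x^*|)-\ell\big)+\theta|x|,\qquad\theta=\chi(|x|/\ell-1).
\]
For $\ell\le|x|\le2\ell$, both interpolated functions have outward slope $1$, and the second is the larger. Properties (a)--(c) follow.

On $[-2\ell,2\ell]$ we have $|F'|^2\le C$. With probability at least $1-Cn/\sigma^2\ge1-C\eta$, every query has $\sigma^2\zeta>C$. On this event the answers do not depend on $x^*$. Since $F(x)-F^*\ge|x-x^*|-\frac12$, property (d) follows.

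\subsection{Building blocks}

From now on $d=2m+1$. We use a ``time'' coordinate $t\in\R$ and two blocks $y=(y^0,y^1)\in\R^m\times\R^m$. For $\rho\ge1$ and $u\in\R^m$ put
\[
b_\rho(u)=\chi(2-\|u\|/\rho),\qquad k_\rho(u)=\int_{\|u\|}^\infty\min\{s,1\}\,\chi(3-s/\rho)\,ds .
\]
For $r=(r_0,r_1)$ define $Q_r=\{\|y^0\|\le r_0,\ \|y^1\|\le r_1\}$ and
\[
B_r(y)=b_{r_0}(y^0)\,b_{r_1}(y^1),\qquad\Gamma_r(y)=k_{r_0}(y^0)\,b_{2r_1}(y^1)+b_{2r_0}(y^0)\,k_{r_1}(y^1).
\]
A scalar $r$ stands for $(r,r)$.

The plateau $B_r$ equals $1$ on $Q_r$ and vanishes outside $Q_{2r}$. Its derivatives of order $i$ are $O(r_{\min}^{-i})$. The \emph{guard} $\Gamma_r$ vanishes outside $Q_{4r}$, and on $Q_1$ it equals a constant minus $\frac12\|y\|^2$. It satisfies
\[
0\le\Gamma_r\le3(r_0+r_1),\qquad\nabla\Gamma_r=O(r_{\max}/r_{\min}),\qquad\nabla^2\Gamma_r=O(1+r_{\max}/r_{\min}^2).
\]
Second derivatives are understood almost everywhere.

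Say that a function $H$ \emph{leans toward $z$} if $\langle\nabla_{y^\iota}H(y),y^\iota-z^\iota\rangle\le0$ for all $y$ and for $\iota=0,1$. Nonnegative linear combinations preserve this property. The guard $\Gamma_r(\cdot-z)$ leans toward $z$, and $B_r(\cdot-z')$ leans toward every $z\in z'+Q_r$. At each point of $Q_{2r}\setminus Q_1$, the radial derivative of $\Gamma_r$ in one of the two blocks equals $-1$. Hence
\begin{equation}\label{eq:lean}
\|\nabla(H+\Gamma_r(\cdot-z))\|\ge1\ \text{ on }z+(Q_{2r}\setminus Q_1)\qquad\text{if $H$ leans toward }z .
\end{equation}

Call a function $D(t,y)$ \emph{good} at a point if $\|\nabla_yD\|\ge1$ or $|\partial_tD-1|\ge\frac12$ there. At such a point, the gradient of $t-D$ has norm at least $\frac12$.

\subsection{The recursive construction}

To a length $\ell$ we associate
\[
w=\ell^{1/2},\qquad R=\ell^{0.702},\qquad\ell'=\ell^{0.71},\qquad\mu=\ell^{0.99}.
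\]
We write $w',R',\mu'$ for the quantities associated with $\ell'$. With $\ll$ denoting a ratio that tends to zero,
\begin{equation}\label{eq:scales}
R'\ll w\ll R\ll(\ell')^{0.989}\ll\mu'\ll\ell'\ll\mu\ll\ell .
\end{equation}
Fix a sufficiently large constant $\ell_0$. All lengths below are at least $\ell_0^{0.71}$, and $o(1)$ refers to $\ell_0\to\infty$. The \emph{drill} of length $\ell$ is
\[
P_\ell(t,y)=2tB_w(y)+\Gamma_w(y).
\]

A \emph{gadget} is specified by a length $\ell$, a block $\iota\in\{0,1\}$ and a target $a\in\R^m$ with $\|a\|\le\ell^{0.989}$. It consists of a function $D$ on $[0,\ell]\times\R^{2m}$ and an endpoint $e$ with $e^\iota=a$. Every gadget ends with a moving drill
\begin{equation}\label{eq:move}
P_\ell(t,y-z(t)),\qquad z(t)=z+\chi\big((t-\ell+2\mu)/\mu\big)(e-z),
\end{equation}
where $e$ is obtained from $z$ by replacing $z^\iota$ with $a$.

If $\ell<\ell_0$, the gadget is a \emph{leaf}, and $D$ is given by \eqref{eq:move} with $z=0$.

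If $\ell\ge\ell_0$, put $s_i=\mu+(i-1)(\ell'-\mu')$ and $I_i=[s_i,s_i+\mu']$. Let $N$ be maximal with $s_{N+1}+\mu'\le\ell-2\mu$. Let $\iota_1,\dots,\iota_{N+1}$ alternate between the two blocks, ending with $\iota_{N+1}=1-\iota$. Put $a_1=0$, and draw \emph{addresses} $a_2,\dots,a_{N+1}$ uniformly from $\cB(0,R)\subset\R^m$. All addresses of all gadgets are independent.

Starting from $z_1=0$, define the following for $i=1,\dots,N$.
\begin{itemize}
\item The \emph{child} $D_i$ is a gadget of length $\ell'$ with block $\iota_{i+1}$ and target $a_{i+1}-z_i^{\iota_{i+1}}$. Let $e_i$ be its endpoint, and put $z_{i+1}=z_i+e_i$. Thus $z_{i+1}^{\iota_{i+1}}=a_{i+1}$.
\item The pair $r^{(i)}$ has entry $w$ in block $\iota_i$ and entry $4R$ in the other block. The set $z_i+Q_{r^{(i)}}$ is the \emph{floor} of stage $i$.
\item The function of stage $i$ is $\Phi_i(t,y)=2s_iB_{r^{(i)}}(y-z_i)+D_i(t-s_i,y-z_i)$.
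\end{itemize}
Let $\Phi_0=P_\ell$, let $\Phi_{N+1}$ be \eqref{eq:move} with $z=z_{N+1}$, and let $r^{(N+1)}=(w,w)$.

We set $D=\Phi_0$ before $I_1$, $D=\Phi_i$ between $I_i$ and $I_{i+1}$, and $D=\Phi_{N+1}$ after $I_{N+1}$. On $I_i$ we write $\xi=3(t-s_i)/\mu'$ and set
\begin{equation}\label{eq:window}
D=(1-\theta)\Phi_{i-1}+\theta\Phi_i+\gamma\,\Gamma_{r^{(i)}}(y-z_i),\qquad\theta=\chi(\xi-1),\quad\gamma=\chi(\xi)\chi(3-\xi).
\end{equation}
Thus the stage changes in the middle third of $I_i$, while the guard is fully present.

\begin{lemma}\label{lem:gadget}
Every gadget has the following properties, with an absolute constant $C$.
\begin{enumerate}
\item[(G1)] $D=P_\ell(t,y)$ for $t\le\mu$, and $D=P_\ell(t,y-e)$ for $t\ge\ell-\mu$. Also $\|e^{1-\iota}\|\le R$.
\item[(G2)] $0\le D\le2t+25R$. The support of $D$ lies in $\{\|y^{1-\iota}\|\le20R,\ \|y^\iota\|\le\|a\|+20R\}$.
\item[(G3)] $\|\nabla D\|\le C\sqrt\ell$, and $\nabla D$ is $C$-Lipschitz.
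\item[(G4)] $D$ is good everywhere.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider first a moving drill. Its speed is $o(1)$ and its acceleration is $O(1/\mu)$, so it satisfies (G3). On $z(t)+Q_1$ its time derivative is $2+o(1)$. Outside $z(t)+Q_{2w}$ its time derivative is $o(1)$. In between, \eqref{eq:lean} applies. So it is good, which settles the case of leaves.

We now use induction on the depth of the recursion.

\underline{(G1) and (G2).} By (G1) for the children, each block of each $z_i$ has norm at most $R+R'$. So the targets of the children have norm at most $2.1R$, which is admissible by \eqref{eq:scales}. Properties (G1) and (G2) now follow from the definitions. Since $20R'<w$ and $2.1R+20R'<4R$, the support of the translated child $D_i$ lies in the interior of the floor of stage $i$.

\underline{Between $I_i$ and $I_{i+1}$.} On the floor, $\nabla D$ equals the gradient of the child. So (G3) and (G4) are inherited there, with the same constant. Off the floor, $D=2s_iB_{r^{(i)}}(y-z_i)$. This function satisfies (G3) because $w^2=\ell$, and it is good because $\partial_tD=0$.

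\underline{On $I_i$.} By (G1), the children occurring in \eqref{eq:window} are drills at rest at $z_i$. Hence $D$ consists of a bounded number of explicit terms. They have size $O(\ell)$, gradient $O(\sqrt\ell)$ and bounded second derivatives. The factors $\theta$ and $\gamma$ vary on the scale $\mu'\ge\sqrt\ell$. This gives (G3) with a constant that does not depend on the depth.

For $i\ge2$, the set $z_i+Q_1$ lies in the floor of stage $i-1$. So all terms of \eqref{eq:window} lean toward $z_i$. The term containing $\gamma$ contributes $O(R/\mu')=o(1)$ to $\partial_tD$. We verify (G4) in three cases.
\begin{itemize}
\item Let $y\in z_i+Q_1$. Both $\Phi_{i-1}$ and $\Phi_i$ equal $2t+O(w)$ and have time derivative $2$. So $\partial_tD=2+o(1)$.
\item Let $y\notin z_i+Q_1$, with $t$ in the first or last third of $I_i$. Only one stage is present, and it contains one drill, of width $\tilde w\in\{w,w'\}$. On $z_i+Q_{2\tilde w}$, \eqref{eq:lean} applies to the guard of this drill. Elsewhere $\partial_tD=o(1)$.
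\item Let $y\notin z_i+Q_1$, with $t$ in the middle third, so that $\gamma=1$. On $z_i+Q_{2r^{(i)}}$, \eqref{eq:lean} applies. Outside this set, both stages are constant in time, $\Phi_{i-1}\ge0$ and $\Phi_i\le6w$. So $\partial_tD\le6w\,\partial_t\theta=o(1)$.\qedhere
\end{itemize}
\end{proof}

\subsection{Proof of properties (a)--(c)}

Let $D$ be a gadget of length $\ell\ge\ell_0$ with target $0$. We call it the \emph{root}. Extend it to $t\ge\ell$ by
\[
D=H(t)B_w(y-e)+\Gamma_w(y-e),\qquad H(\ell)=2\ell,\quad H'(t)=\max\{\ell+2-t,0\}.
\]
Put $\bar D=\chi(4t/\mu)\,\chi((\ell+2\mu-t)/\mu)\,D$, with $\bar D=0$ for $t\le0$. Write $x=(u,y)$, where $u=t-\mu/2$, and define
\[
\nu(x)=\begin{cases}|u|,&\|y\|\le|u|,\\ \|x\|^2/(2\|y\|),&\|y\|>|u|,\end{cases}\qquad\qquad G=\operatorname{hub}(\nu)-\bar D .
\]
Let $F$ be given by \eqref{eq:outer}.

The function $\nu$ is $1$-homogeneous, $C^1$ away from the origin, and nondecreasing in $\|y\|$. It satisfies $|\partial_u\nu|\le1$ and $\max\{|u|,\|x\|/2\}\le\nu\le\|x\|$. The function $\operatorname{hub}(\nu)$ has a bounded Lipschitz gradient, and $\bar D$ is supported inside $\cB(0,2\ell)$. So $\nabla F$ is Lipschitz with an absolute constant.

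Off the support of $\bar D$ we have $\nu\ge1$, and the radial derivative of $F$ is at least $\frac12$. On the support there are four cases.
\begin{itemize}
\item If $t\le\mu/4$, then $\nu=-u$ and $\partial_t\bar D\ge0$. So $\partial_tF\le-1$.
\item If $\mu/4\le t\le\mu$, then $\bar D=P_\ell$, and $-\operatorname{hub}(\nu)$ leans toward $0$. On $Q_1$ we have $\partial_tF\le-1$. On $Q_{2w}\setminus Q_1$, \eqref{eq:lean} applies. Outside $Q_{2w}$ we have $\langle\nabla F,x\rangle\ge\nu\ge\|x\|/2$.
\item If $\mu\le t\le\ell$, then $F=u-D$, and (G4) applies.
\item If $t\ge\ell$, then $F=u-\bar D$. On $[\ell,\ell+2]\times(e+Q_1)$ we have $F=F(x^*)+\frac12\|x-x^*\|^2$, where $x^*$ is given by $t=\ell+1$ and $y=e$. At every other point, either \eqref{eq:lean} applies or $\partial_t\bar D\le0$.
\end{itemize}
Hence $\|\nabla F\|\ge\frac12$ outside $\cB(x^*,1)$. Since $F$ is coercive, $x^*$ is its minimizer. Direct evaluation gives $-2\ell\le F^*\le-\ell$ and $F(0)\le0$. Finally, $F\le2\ell$ on $\cB(0,2\ell)$. This proves (a)--(c).

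\subsection{Proof of property (d)}

The gadgets form an ordered tree in which all gadgets of one depth have the same length. Let $\Lambda(\ell)$ be the number of leaves of a gadget of length $\ell$. We have $\Lambda(\ell)=N\Lambda(\ell')$ and $N\ell'=\ell(1+O(\ell^{-0.007}))$. The lengths grow doubly exponentially from the leaves upward, so $\Lambda(\ell)\asymp\ell$.

In the coordinates of a gadget, define the \emph{slab} of the address $a_i$ by
\[
T_i=\{(t,y):\ s_i\le t\le s_i+\ell',\ \|y^{\iota_i}-a_i\|\le4w\},
\]
with no upper limit on $t$ if $i=N+1$. The slab contains the support of every term of $D$ that involves $\Phi_i$ or the guard on $I_i$. It also contains the support of child $i-1$ during $I_i$. Each time $t$ lies in the time ranges of at most two slabs. A given point lies in $T_i$ for at most a fraction $1/K(\ell)$ of the values of $a_i$, where
\[
K(\ell)=(R/(4w))^m\ge\ell^{\kappa+0.001}.
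\]

\underline{Revealing information.} We keep a current leaf, initially the first one. This leaf and its ancestors are \emph{active}. The \emph{known} addresses are
\begin{itemize}
\item all addresses of gadgets whose leaves all precede the current leaf, and
\item $a_2,\dots,a_i$ in each active gadget whose active child has index $i$.
\end{itemize}
The known addresses determine the position of every active gadget.

Let $C_1$ be a large constant. A query $(x,\zeta)$ is \emph{effective} for an active gadget of length $\tilde\ell$ if $\sigma^2\zeta\le C_1\tilde\ell$. The current leaf \emph{fires} at every query that is effective for it. Any other active gadget fires at an effective query if
\begin{itemize}
\item $x$ lies in the slab of one of its unknown addresses, or
\item this is its $\lceil K(\tilde\ell)/2\rceil$-th effective query since it became active.
\end{itemize}
If some gadget fires, the current leaf moves to the first leaf after the largest gadget that fires. Once no leaf remains, all addresses are known. The \emph{history} consists of the seed of the method, the values of $\zeta$ so far, the record of firings, and the known addresses.

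\underline{The updated history determines each answer.} Outside $\cB(0,2\ell)$ the function $F$ is deterministic. For a query inside this ball, we descend through the gadgets that were active at the query, starting at the root. We pass to an active child $i$ only when $t$ lies between $I_i$ and $I_{i+1}$ and $y$ lies in the floor of stage $i$. In that case the parent has the same gradient at $x$ as the child. So when we reach a gadget of length $\tilde\ell$, (G3) gives $\|\nabla F(x)\|^2\le C_1\tilde\ell$. There are three possibilities.
\begin{itemize}
\item The query is not effective for this gadget. Then the answer is $0$.
\item The gadget fires. Then its addresses, those of its descendants, and its target become known. They determine the answer.
\item The query is effective and the gadget does not fire. Then $x$ avoids the slabs of its unknown addresses, so all terms supported in these slabs have zero gradient at $x$. The other terms are known, except for the active child $i$ between $I_i$ and $I_{i+1}$. That child matters only if $y$ lies in its floor, which is a known set. In this case we pass to the child.
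\end{itemize}
The argument also covers a modified field on $\cB(x^*,1)$. This ball lies in the last slab of the root, and the field has norm at most $1$.

\underline{The current leaf moves slowly.} The next query is a function of the history. When an active gadget does not fire at an effective query, we learn only that each of at most two unknown addresses avoids a known ball of radius $4w$. By induction, the unknown addresses remain independent given the history, and each is uniform on the part of its range that has not been excluded.

In a gadget of length $\tilde\ell$, fewer than $K(\tilde\ell)/2$ balls have been excluded for any address. So at least half of its range remains. An effective query therefore hits an unknown slab with conditional probability at most $4/K(\tilde\ell)$. Each firing of the second kind uses up at least $K(\tilde\ell)/2$ effective queries.

A query is effective for length $\tilde\ell$ with probability at most $C_1\tilde\ell/\sigma^2$, and a firing at this length passes at most $\Lambda(\tilde\ell)$ leaves. Sum over the lengths $\tilde\ell\ge\ell_0$ that occur in the tree. The expected number of leaves passed in $n$ queries is at most
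\[
\frac{C_1n}{\sigma^2}\Big(\ell_0+\sum_{\tilde\ell}\frac{6\,\tilde\ell\,\Lambda(\tilde\ell)}{K(\tilde\ell)}\Big)\le\frac{Cn}{\sigma^2}\Big(1+\sum_{\tilde\ell}\tilde\ell^{\,2-\kappa-0.001}\Big)\le\frac{C'n}{\sigma^2}\,\ell^{2-\kappa}\le C'\eta\ell .
\]
By Markov's inequality, with probability $1-O(\eta)$ fewer than half of the leaves have been passed. On this event, every slab of the root that reaches a time $t\ge3\ell/4$ belongs to an unknown address.

\underline{The reported point.} If $X_n$ has time coordinate $t\le3\ell/4$, then (G2) gives
\[
F(X_n)\ge-\tfrac34\ell-\tfrac12\mu-25R\ge F^*+\ell/5 .
\]
Suppose instead that $t>3\ell/4$ and that the above event occurs. With conditional probability at least $1-4/K(\ell)\ge1-4/\ell$, the point $X_n$ avoids all slabs of the root. Then $\bar D(X_n)=0$, and so $F(X_n)\ge0\ge F^*+\ell$. This proves (d) and completes the proof of Proposition~\ref{prop:hard}. \qed

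\end{document}
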